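# A SINGLE THRESHOLD FOR BAYES RISK IN NOISY AFFINE PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the optimal-risk theorem of Anonymous (2027) for noisy affine prediction from random and structured query pools. Let $r$ be the parameter dimension, $\lfloor\lambda r\rfloor$ the label budget, and $c$ the reciprocal capacity of the noise channel. The original lower bound combines an evidence threshold near $r$ labels with a prediction threshold near $cr$ labels. We replace both by one fact: below $cr$ labels, the random part of a pool is indistinguishable from fair coins, however it is queried. Treating the evaluation point as one more query gives a single inequality that contains every lower bound in the theorem. No posterior is computed. The same argument widens the theorem's budget interval from $c<\lambda<c+1$ to $c<\lambda<2c$, beyond which the separation disappears.

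## 1 INTRODUCTION

Consider a learner who divides a label budget between two regions. One follows a noisy affine rule, the other is pure noise, and the learner does not know which is which. Recovering the rule takes about $cr$ labels. If the budget pays for only one recovery, can early labels show where to spend it?

Anonymous (2027), which we call the source paper, proved that the answer depends on the query pool. For $c<\lambda<c+1$, adaptivity has no limiting value on a random pool. Once the pool contains a small subcube, two batches do as well as knowing the region. Theorem 1 below contains that result in full, and Table 1 lists the limits.

The upper bounds use the source paper's strategy: test the subcube, then decode in the selected region. We perform both steps with one acceptance rule.

The simplification is in the converse. The source paper bounds regional evidence and posterior prediction by two unrelated arguments, then reconciles their cutoffs. We show that labels look fair all the way to the recovery threshold (Lemma 2). A learner below that threshold can neither recognize the affine region nor predict in it, since either ability would distinguish its labels from coins. Its gain is therefore controlled by the chance that it would spend about $cr$ labels in the correct region *if the random pool points returned coins* (Proposition 1). With $\lambda<2c$, it can afford this in only one region.

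## 2 RELATED WORK

The model, the structured policy, and the only earlier proof we know are due to Anonymous (2027). We retain two ideas from its converse: comparison with a fair-label experiment, and the observation that a random pool has only long parity relations, which noise attenuates. Handling adaptivity through a bound on every query set and every outcome is standard in active property testing (Balcan et al., 2012; Alon et al., 2016). The recovery step is classical random coding (Shannon, 1948; Elias, 1955).

Lemma 2 is a soft-covering statement in the sense of Wyner (1975). Goldfeld et al. (2016) obtain soft covering on all subsets available to an eavesdropper, using the doubly exponential concentration of codes with independent codewords. For a random linear code above capacity, Doron et al. (2026) control the number of codewords in every Hamming ball. We need to control $2^{\Theta(r\log r)}$ linear codes at once, one for each query set. A direct union bound fails, because each code already has a zero coordinate with probability at least $2^{-r}$.

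Our tool, Lemma 1, is a tail version of the moment bound of Pathegama & Barg (2024, Theorem 3.3 and Proposition 3.8). We prove it in a few lines, using the independence of linearly independent codewords as in Zyablov & Pinsker (1981). Reserving a few generators to pass from most points to all points follows the covering argument of Blinovskii (1987). Combining bounded independence with noise is familiar from pseudorandomness (Haramaty et al., 2018). None of these results is assumed in our proofs.

## 3 MODEL AND PRELIMINARIES

### 3.1 Regions, Policies, and Loss

Regions $j\in\{1,2\}$ are copies of $\mathbb F_2^d$, and $r=d+1$. The index $J$ of the affine region and the public evidence $W$ have a fixed joint law. Put
$$p_j(W)=\mathbb P(J=j\mid W),\qquad \alpha=\mathbb E\max_j p_j(W).$$
In the source paper's notation, $\alpha=1-e_{\rm pub}$. Given $(W,J)$, the affine region has labels
$$Y_{J,x}=\theta(x)+\xi_x,\qquad \theta(x)=\beta+u^\top x .$$
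Here $(\beta,u)$ is uniform on $\mathbb F_2^r$, and the errors $\xi_x$ are independent Bernoulli$(\eta)$ bits with fixed $0<\eta<1/2$. The other region has independent fair labels. Write
$$c=[1-h_2(\eta)]^{-1}>1,\qquad g=(1-2\eta)^2/8,$$
where $h_2$ is binary entropy.

A possibly randomized policy sees $W$ and two pools $\mathcal P_1,\mathcal P_2$, drawn independently of the variables above. It acquires $b$ distinct pool labels, of which $N_j$ lie in region $j$. It then outputs predictions $\widehat p_{j,x}\in[0,1]$. For an independent uniform target $X\in\mathbb F_2^d$, its Brier risk is
$$R=\mathbb E\,\ell,\qquad \ell=\frac12\sum_{j=1}^2(\widehat p_{j,X}-Y_{j,X})^2\in[0,1].$$
The optimal risks with one batch, two batches, and full adaptivity satisfy $R^*_{\rm fix}\ge R^*_2\ge R^*_{\rm ad}$.

Predicting $1/2$ everywhere has loss $1/4$. Given $(J,\theta)$, a label has variance $\eta(1-\eta)$ in the affine region and $1/4$ in the other. The *oracle predictor*, which outputs the conditional means given $(J,\theta)$, therefore has risk
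$$\tfrac12\left[\eta(1-\eta)+\tfrac14\right]=\tfrac14-g. \tag{1}$$

### 3.2 Typical Errors and Averaging

For fixed $0<\tau<1/2$, call $e\in\mathbb F_2^n$ *$\tau$-typical* if its Hamming weight $|e|$ is within $n^{2/3}$ of $\tau n$. By Chebyshev's inequality, a Bernoulli$(\tau)$ vector is $\tau$-typical with probability $1-o(1)$. It takes each typical value with probability $2^{-nh_2(\tau)+o(n)}$, so there are at most $2^{nh_2(\tau)+o(n)}$ such values. In particular,
$$\mathbb P(\text{a uniform vector in }\mathbb F_2^n\text{ is }\eta\text{-typical})\le 2^{-n/c+o(n)}. \tag{2}$$

Norms and densities on $\mathbb F_2^n$ refer to the uniform probability measure. For $A\in\mathbb F_2^{n\times s}$ and $0<\rho<1$, define
$$M_Af(y)=\mathbb E_v f(y+Av),\qquad T_\rho f(y)=\mathbb E_e f(y+e),$$
where $v$ is uniform on $\mathbb F_2^s$ and $e$ has independent Bernoulli$((1-\rho)/2)$ entries. Applied to a density, these operators add an independent codeword and independent noise, respectively.

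The Fourier coefficients $\widehat f(w)=\mathbb E_y f(y)(-1)^{w^\top y}$ satisfy $\|f\|_2^2=\sum_w\widehat f(w)^2$ and $\widehat{T_\rho f}(w)=\rho^{|w|}\widehat f(w)$ (O'Donnell, 2014, Chapters 1–2).

## 4 POOL LAWS AND LIMITING RISK

Each pool consists of a block $B_j$ and a remainder $\mathcal C_j$. The remainder is a uniformly random set of $r^2-|B_j|$ points outside the block. A *random* pool has $B_j=\varnothing$. In a *structured* pool, $B_j$ is a prescribed subcube of size $t=2^{\lceil\log_2((\log r)^2)\rceil}$, so $t\to\infty$ and $t=o(r)$.

**Theorem 1** (Limiting risks under both pool laws)**.** *Let $b=\lfloor\lambda r\rfloor$ with fixed $\lambda\in[0,\infty)\setminus\{c,2c\}$. As $r\to\infty$, the six optimal risks converge to the values in Table 1.*

| Budget ratio | $R^{*,\rm rand}_{\rm fix},\ R^{*,\rm rand}_2,\ R^{*,\rm rand}_{\rm ad},\ R^{*,\rm str}_{\rm fix}$ | $R^{*,\rm str}_2,\ R^{*,\rm str}_{\rm ad}$ |
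|---|---|---|
| $0\le\lambda<c$ | $1/4$ | $1/4$ |
| $c<\lambda<2c$ | $1/4-g\alpha$ | $1/4-g$ |
| $\lambda>2c$ | $1/4-g$ | $1/4-g$ |

Table 1: Limiting optimal Brier risks. Superscripts indicate the pool law.

Since $c+1<2c$, the source paper's Theorem 1 is the case $\lambda\in[0,c+1)\setminus\{c\}$. The random-pool two-batch and adaptive limits for $c+1\le\lambda<2c$ are new. The source paper's Table 3 only brackets them, and it contains the remaining entries.

We will use one fact about sampling. With probability $1-O(r^42^{-d})$, up to $r^2$ independent uniform points are distinct and avoid $B_j$. Conditioned on this event, they are a sample without replacement from outside $B_j$. Hence:

**(S)** *Listed in random order, $\mathcal C_j$ is within $o(1)$ in total variation of a sequence of independent uniform points.*

## 5 FAIR LABELS, RISK, AND RECOVERY

### 5.1 Uniform Fairness below Capacity

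We first bound the average of a function along a random linear code.

**Lemma 1** (Random averaging)**.** *Let $f:\mathbb F_2^n\to\mathbb R$, let $k\ge1$ be an integer, and let $K>1$. For uniform $A\in\mathbb F_2^{n\times s}$, with probability at least $1-2^nK^{-k}$,*
$$\|M_Af\|_\infty\le K\left(\|f\|_1+2^{k-s}\|f\|_\infty\right).$$

With $K=2^{\sqrt r}$ and $k\approx r^{3/4}$, the failure probability is small enough for a union bound over all query sets. A small share of the label noise then supplies a factor $\rho^k$, which overwhelms the loss in $K$. This gives the main lemma.

**Lemma 2** (Uniform fairness)**.** *Fix $0<a<c$. Let $n=\lfloor ar\rfloor$, $D=r-o(r)$, and $n\le q\le r^2+1$. Let $x_1,\dots,x_q,v$ be independent and uniform in $\mathbb F_2^D$, and put $Y_i=v^\top x_i+\xi_i$ with independent Bernoulli$(\eta)$ errors. There is a sequence $\varepsilon_r\to0$ such that, with probability $1-o(1)$ over the points,*
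$$\mathbb P(Y_Q=y\mid x_1,\dots,x_q)\ge(1-\varepsilon_r)\,2^{-|Q|} \tag{3}$$
*for every index set $Q$ with $|Q|\le n$ and every $y\in\mathbb F_2^Q$.*

Appendix A proves both lemmas.

### 5.2 The Target as One More Query

Let $\mathbb P_0$ be the experiment in which the labels of region $J$ outside $B_J$ are replaced by fresh fair bits. A policy that uses fewer than $n$ labels in region $J$, followed by an evaluator who reads $Y_{J,X}$, reads at most $n$ labels there. By (3), the pair cannot tell the two experiments apart.

**Proposition 1** (Risk bound)**.** *Fix $0<a<c$. Under either pool law, uniformly over adaptive policies and predictors,*
$$R\ge\frac14-g\,\mathbb P_0\big(N_J\ge\lfloor ar\rfloor\big)-o(1). \tag{4}$$

The proof is in Appendix B. The three values in Table 1 come from bounding the probability in (4) by $0$, $\alpha$, and $1$.

### 5.3 One Rule for Verification and Recovery

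An affine function $\theta'$ *fits* a set $S$ in region $j$ if its residual $(Y_{j,x}+\theta'(x))_{x\in S}$ is $\eta$-typical.

**Lemma 3** (Fitting)**.** *Let $S_j$ be a uniformly random $n$-subset of $\mathcal C_j$, where $n/r$ converges to a constant greater than $c$. With probability $1-o(1)$:*

1. *The true rule is the only affine function that fits $S_J$, and none fits $S_{3-J}$.*
2. *For structured pools, some affine function fits $B_1$ if and only if $J=1$.*

A fixed policy applies part 1 in the region favored by $W$. A structured two-batch policy first applies part 2 to find $J$. Appendix C proves the lemma, and Appendix D assembles Theorem 1.

## 6 DISCUSSION AND CONCLUSION

The converse now rests on one moment calculation, used twice, and Parseval's identity. It dispenses with the following parts of the source paper's proof:

- the uniform nullity bound in its Lemma 3;
- the posterior risk decomposition and Gram-matrix estimate;
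- the information-spectrum converse and its padded experiment for outcome-dependent counts;
- the two-cutoff allocation argument.

Lemma 2 also determines the source paper's verification threshold $a_\star(\eta)$, the supremum of query ratios at which a random pool gives vanishing testing advantage. That paper proves $1\le a_\star\le c$. By (3) and the decision-tree comparison in Appendix B, the advantage vanishes for every $a<c$, so $a_\star=c$.

It matters that (3) is one-sided. The parameter $v=0$ alone gives the all-zero outcome probability at least $2^{-D}(1-\eta)^n$. Since $-\log_2(1-\eta)<h_2(\eta)$, this far exceeds $2^{-n}$ when $a$ is near $c$. A two-sided likelihood bound like the source paper's therefore cannot reach the recovery threshold.

Our argument is asymptotic. It does not replace the source paper's numerical certificates or its separate results at $\lambda\in\{c,2c\}$.

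# TECHNICAL APPENDICES

## A UNIFORM FAIRNESS

### A.1 The Moment Calculation

*Proof of Lemma 1.* Since $|M_Af|\le M_A|f|$, we may assume $f\ge0$ and $f\ne0$. Put $\mu=\|f\|_1+2^{k-s}\|f\|_\infty$ and fix $y$. For independent uniform $v_1,\dots,v_k\in\mathbb F_2^s$,
$$\mathbb E_A\,(M_Af(y))^k=\mathbb E\prod_{i=1}^k f(y+Av_i).$$

Reveal the pairs $(v_i,Av_i)$ in order. Given the earlier pairs, $v_i$ lies in the span of $v_1,\dots,v_{i-1}$ with probability at most $2^{k-s}$. When it lies outside, $Av_i$ is uniform. Each factor thus has conditional mean at most $\mu$, and the product has mean at most $\mu^k$.

Markov's inequality gives $\mathbb P(M_Af(y)>K\mu)\le K^{-k}$. Sum over the $2^n$ values of $y$. ∎

### A.2 All Query Sets and Outcomes

*Proof of Lemma 2.* It suffices to treat $|Q|=n$, because smaller sets follow by summing over the additional labels.

**Splitting the noise.** Since $a<c$, we can fix $0<\tau<\eta$ with $a(1-h_2(\tau))<1$. Put
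$$\rho=\frac{1-2\eta}{1-2\tau}\in(0,1),\qquad k=\lceil r^{3/4}\rceil,\qquad K=2^{\sqrt r}.$$
The noise on $Q$ is distributed as the sum of a Bernoulli$(\tau)$ vector and an independent Bernoulli$((1-\rho)/2)$ vector. Let $\varphi$ be the density of the first vector conditioned on being $\tau$-typical. For large $r$,
$$\|\varphi\|_1=1,\qquad \|\varphi\|_\infty\le2^{n(1-h_2(\tau))+o(n)}\le2^{D-3k}.$$

Write the matrix with rows $(x_i)_{i\in Q}$ as $[A\mid A']$, where $A'$ holds the last $2k$ columns. Set
$$f=M_A\varphi,\qquad G=T_\rho f-1.$$
The first noise vector is typical with probability $1-o(1)$, and conditioned on this event $Y_Q$ has density $M_{A'}T_\rho f=1+M_{A'}G$. It therefore suffices to show that $\|M_{A'}G\|_\infty\to0$ uniformly in $Q$.

**Averaging twice.** Apply Lemma 1 to $(A,\varphi)$ with $s=D-2k$. Then, conditionally on $A$, apply it to $(A',G)$ with $s=2k$. This gives
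$$\|f\|_\infty\le2K,\qquad \|M_{A'}G\|_\infty\le K\left(\|G\|_1+2^{-k}\|G\|_\infty\right). \tag{5}$$
There are at most $q^n$ sets $Q$. So (5) holds for all of them except with probability at most
$$2q^n2^nK^{-k}\le2^{O(r\log r)-r^{5/4}}=o(1).$$

**Using the remaining noise.** Except with probability at most $(q+1)^k2^{-(D-2k)}=o(1)$, no nonempty set of at most $k$ of the points sums to zero on the first $D-2k$ coordinates. Assume this event and (5).

The density $f$ is invariant under translation by the columns of $A$, so $\widehat f(w)=0$ unless $w^\top A=0$. Hence $\widehat f(w)=0$ for $0<|w|\le k$, while $\widehat f(0)=1$. Parseval's identity yields
$$\|G\|_1\le\|G\|_2=\Big(\sum_{|w|>k}\rho^{2|w|}\widehat f(w)^2\Big)^{1/2}\le\rho^k\|f\|_2\le2K\rho^k.$$
Also $\|G\|_\infty\le2K$, because $0\le T_\rho f\le2K$. Substituting into (5), we obtain for every $Q$
$$\|M_{A'}G\|_\infty\le2K^2(\rho^k+2^{-k}).$$
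This tends to zero because $k/\sqrt r\to\infty$. ∎

## B THE RISK BOUND

*Proof of Proposition 1.* Put $n=\lfloor ar\rfloor$ and $H=\{N_J\ge n\}$.

**Conditioning on the block.** Let $F$ be the set of coordinates that vary on $B_J$, and fix $z\in B_J$. For random pools, take $F=\varnothing$ and $z=0$. Write $\theta(x)=\psi(x)+v^\top\bar x$, where
$$\psi(x)=\theta(z)+u_F^\top(x+z)_F,\qquad v=u_{F^c},\qquad \bar x=(x+z)_{F^c}.$$
The vector $v$ is uniform in dimension $D=d-|F|=r-o(r)$ and independent of $\psi$. The block labels do not involve $v$, since $\bar x=0$ on $B_J$.

Let $\Sigma$ collect $W$, $J$, the pools, $X$, the policy's randomness, $\psi$, the block labels, and all labels of the fair region. It has the same law under $\mathbb P$ and $\mathbb P_0$. Given $\Sigma$, the remaining labels are fair under $\mathbb P_0$. Under $\mathbb P$, they are the bits $v^\top\bar x+\xi_x$ shifted by the known bits $\psi(x)$. Such shifts preserve (3).

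Call $\Sigma$ *good* if $X$ lies outside both pools and (3) holds for the points $\bar x$ with $x\in\mathcal C_J\cup\{X\}$. By (S) and Lemma 2, this has probability $1-o(1)$, regardless of the policy.

**Comparing the experiments.** Fix a good $\Sigma$. Run the policy and abort if it requests an $n$th label in region $J$. If it finishes without doing so, read $Y_{J,X}$.

This procedure is a decision tree that reads at most $n$ of the remaining labels. Each leaf is an event $\{Y_Q=y\}$, so (3) gives
$$\mathbb P(\text{leaf}\mid\Sigma)\ge(1-\varepsilon_r)\,\mathbb P_0(\text{leaf}\mid\Sigma).$$
The two leaf distributions are therefore within $\varepsilon_r$ in total variation. The leaf determines both $\mathbf 1_H$ and $\ell\,\mathbf 1_{H^c}$. Averaging over $\Sigma$ gives
$$\mathbb P(H)=\mathbb P_0(H)+o(1),\qquad \mathbb E[\ell\,\mathbf 1_{H^c}]=\mathbb E_0[\ell\,\mathbf 1_{H^c}]+o(1). \tag{6}$$

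**Bounding the loss.** Now condition on $X$, $J$, $\theta$, and everything the policy sees in a complete run, including its randomness. This fixes $\mathbf 1_H$ and the predictions. If $X$ is outside both pools, neither target label has been queried. Under $\mathbb P_0$ both are fair, so the conditional expected loss is at least $1/4$. Under $\mathbb P$ it is at least $1/4-g$, by (1). Together with (6),
$$R=\mathbb E[\ell\,\mathbf 1_{H^c}]+\mathbb E[\ell\,\mathbf 1_H]\ge\tfrac14\,\mathbb P_0(H^c)+\left(\tfrac14-g\right)\mathbb P_0(H)-o(1),$$
which is (4). ∎

## C VERIFICATION AND RECOVERY

*Proof of Lemma 3.* With probability $1-o(1)$, the errors on $S_J$ are typical. The true rule then fits $S_J$, and its complement does not, because $\eta<1/2$.

By (S), at a cost of $o(1)$ we may treat $S_J$ as $n$ independent uniform points with independent errors. Any affine function with a wrong slope then has a uniform residual on $S_J$. In the fair region, every affine function has a uniform residual. By (2), the probability that any of these fits is at most $2\cdot2^r2^{-n/c+o(n)}=o(1)$. This proves part 1.

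If $J=1$, the true rule fits $B_1$ with probability $1-o(1)$, since $t\to\infty$. If $J=2$, each of the $2t$ affine functions on $B_1$ has a uniform residual. By (2), one of them fits with probability at most $2t\,2^{-t/c+o(t)}=o(1)$. This proves part 2. ∎

## D PROOF OF THEOREM 1

**Lower bounds.** Inequality (4) always gives $R\ge1/4-g-o(1)$.

If $\lambda<c$, choose $a\in(\lambda,c)$. Then $N_J\le b<\lfloor ar\rfloor$ for large $r$, so $R\ge1/4-o(1)$.

If $c<\lambda<2c$, choose $a\in(\lambda/2,c)$ and put $n=\lfloor ar\rfloor$. For large $r$ we have $b<2n$, so at most one region has $N_j\ge n$. Suppose the policy is fixed or the pools are random. In the first case, the counts do not depend on labels. In the second, all labels are fair under $\mathbb P_0$. In both cases, $(N_1,N_2)$ is independent of $J$ given $W$ under $\mathbb P_0$. Therefore
$$\mathbb P_0(N_J\ge n)=\mathbb E\sum_jp_j(W)\,\mathbb P_0(N_j\ge n\mid W)\le\mathbb E\max_jp_j(W)=\alpha,$$
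and (4) gives $R\ge1/4-g\alpha-o(1)$.

**Upper bounds.** The constant prediction $1/2$ attains risk $1/4$ at every budget.

To *decode* region $j$, query the set $S_j$ of Lemma 3. If exactly one affine function fits, predict $1-\eta$ where it equals one and $\eta$ where it equals zero. Otherwise, and in any region not decoded, predict $1/2$.

By Lemma 3, outside an event of probability $o(1)$, the result is the oracle predictor when region $J$ is decoded and the constant $1/2$ when it is not. The loss is bounded, and the oracle has expected loss $1/4-g$ given $(W,J)$. We obtain three policies.

- For $\lambda>c$, decode a region maximizing $p_j(W)$, with $n=b$. This fixed policy has risk $1/4-g\alpha+o(1)$ under either pool law.
- For $\lambda>c$ and structured pools, first query $B_1$. Decode region one if some affine function fits $B_1$, and region two otherwise, with $n=b-t$. This two-batch policy selects $J$ with probability $1-o(1)$ and has risk $1/4-g+o(1)$.
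- For $\lambda>2c$, decode both regions with $n=\lfloor b/2\rfloor$, querying and ignoring one more label if $b$ is odd. This fixed policy has risk $1/4-g+o(1)$ under either pool law.

Since $R^*_{\rm ad}\le R^*_2\le R^*_{\rm fix}$, the upper and lower bounds agree in every entry of Table 1. ∎
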